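# The Random Quadratic Traveling Salesman Problem and its Relaxations of Subexponential Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the symmetric quadratic traveling salesman problem a tour pays for each triple of consecutive nodes. We determine what linear and semidefinite relaxations achieve when these costs are independent and uniform on $[0,1]$. As the number $n$ of nodes grows, the optimal value tends to $1$ in probability, while the value of the basic linear relaxation tends to $1/e$. Our main result is that no relaxation of subexponential size does asymptotically better. For every $\varepsilon>0$ there is a $\gamma>0$ such that, for large $n$, each semidefinite extended formulation of size at most $e^{\gamma n}$, chosen independently of the costs, has value at most $1/e+\varepsilon$ with probability at least $1-\varepsilon$. The exponential order is best possible, because there is an exact linear formulation of size $O(n^42^n)$. The limit remains $1/e$ after adding all conflicting edges inequalities and extended subtour elimination constraints of Fischer and Helmberg. The proof combines a one-sided sampling inequality for matrix valued functions with a construction of many independent cheap paths.

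**Keywords:** quadratic traveling salesman problem, extended formulations, semidefinite programming, random instances, integrality gap

**MSC 2010:** 90C27, 90C22, 90C57, 60C05

## 1 Introduction

The *Quadratic Traveling Salesman Problem* (QTSP) asks for a cheapest tour when costs are attached to triples of consecutive nodes. It was introduced by Jäger and Molitor [13] and includes routing with turning costs. Fischer and Helmberg [10] studied the polytope of the symmetric problem and found several classes of facets. They measured the effect of these on the *root gap*, the difference between optimum and lower bound divided by the lower bound. Their first test class has independent uniform costs. They closed by asking about the quality of semidefinite relaxations.

For the ordinary TSP with independent uniform edge costs, the standard linear relaxation is asymptotically exact [11, 22]. One might hope that enough facets, additional variables or semidefinite constraints achieve the same for the QTSP. We show that this requires exponential size, and that so does any fixed improvement over the simplest bound.

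For independent costs uniform on $[0,1]$, the optimum tends to $1$, and the degree and flow equations alone give a lower bound of $1/e-o(1)$ (Section 2). Every semidefinite relaxation of size $e^{o(n)}$ that does not depend on the costs has value at most $1/e+o(1)$ with probability tending to one (Section 3). Here the number of additional variables is arbitrary and no symmetry is assumed. Hence the root gap tends to $e-1\approx172\,\%$ for all such relaxations that include the basic constraints. This covers the Lasserre hierarchy up to level $o(n/\log n)$. A further argument extends the conclusion to the exponential families of inequalities used in the experiments of [10] (Section 4).

Lower bounds on the size of extended formulations go back to Yannakakis [23]. Worst case bounds are known for linear formulations of the TSP polytope [9, 20], for linear relaxations of constraint satisfaction problems [15] and for semidefinite relaxations [16]. Exponential and nearly exponential semidefinite bounds were obtained recently in [14, 24]. For random instances, the closest work known to us is that of Brown-Cohen and Raghavendra [6]. They prove bounds of the form $\exp(n^\delta)$, $\delta<1$, for linear programs that refute random constraint satisfaction problems; see also [4] for stable sets. Pegden and Sevekari [19] show that comb inequalities of bounded size leave a gap for the random Euclidean TSP. We know of no earlier result that determines the best bound obtainable from all small relaxations of a random routing problem.

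Several ideas are borrowed. The second moment computation in Section 2 is a weighted version of those for tight Hamilton cycles [8, 18]. The constant $1/e$ is familiar from paths and cycles of minimum mean weight [1, 17]. Our fractional solution is obtained by pseudo-calibration, which was introduced in [3] and applied to extended formulations in [6]. Exponentially weighted Fourier norms are, to our recollection, central to the recent work on semidefinite rank, including a 2026 OpenAI preprint on matching matrices. We do not claim that idea. The form needed here, Theorem 3.4, is proved in full.

## 2 The Model and its Optimal Value

Let $V=\{1,\dots,n\}$. As in [10], a *2-edge* $ijk$ is a sequence of three distinct nodes, identified with its reverse. A tour $T$ contains $n$ edges and $n$ 2-edges, with incidence vectors $x^T$ and $y^T$. Let $P_n$ be the convex hull of the vectors $(x^T,y^T)$. Its points satisfy

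$$\sum_j x_{ij}=2\qquad\text{for all } i,\tag{1}$$

$$x_{ij}=\sum_k y_{ijk}=\sum_k y_{kij}\qquad\text{for all } i\ne j,\tag{2}$$

$$y\ge0.\tag{3}$$

These constraints imply that the variables $y_{ijk}$ with a given middle node $j$ sum to one.

The costs $c_\alpha$ of the 2-edges $\alpha$ are independent and uniform on $[0,1]$, and $v^*$ is the minimum cost of a tour. The variables $E_\alpha=-\log(1-c_\alpha)\ge c_\alpha$ are independent and exponential with rate one. An event holds *with high probability* (w. h. p.) if its probability tends to one as $n\to\infty$.

**Definition 2.1** *A* semidefinite relaxation of size $R$ *is a set $Q\supseteq P_n$ of the form*

$$Q=\{(x,y):\ \exists z\text{ with }(x,y,z)\in\mathcal L,\ \mathcal A(x,y,z)\succeq0\},$$

*where $\mathcal L$ is an affine subspace and $\mathcal A$ is an affine map into the real symmetric $R\times R$ matrices. The set $Q$ is fixed before the costs are drawn. Its* value *is $v(Q)=\inf\{c^\top y:(x,y)\in Q\}$.*

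Linear extended formulations with $R$ inequalities correspond to diagonal $\mathcal A$. Sizes add when relaxations are intersected.

**Theorem 2.2** *The optimal value $v^*$ tends to $1$ in probability.*

**Proof.** There are $(n-1)!/2$ tours, and each costs at most $1$ with probability $1/n!$. Thus $v^*>1$ w. h. p. Let $v_E\ge v^*$ be the optimum for the costs $E$, and fix $1<\tau'<\tau<2$.

**Claim 1** $\Pr(v_E\le\tau)$ is bounded away from zero for large $n$.

*Proof of Claim 1.* Put $q=e\tau'/n$. Choose $L$ so that $(\tau l)^l/l!\ge2(e\tau')^l$ for $L\le l<2L$. Split the 2-edges of each tour into blocks of consecutive 2-edges with lengths in $[L,2L)$, using the same lengths for all tours. A tour is *good* if each block, of length $l$ say, has $E$-cost at most $\tau l/n$. For large $n$ a block has this property with probability at least $q^l$. A good tour costs at most $\tau$.

Let $T'\ne T$. The common 2-edges of these tours form $r$ node disjoint paths, with $b$ 2-edges in total. Condition on the costs on $T$ and compare the probability that a block of $T'$ meets its bound with the unconditional one.

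- For a block contained in $T$ the ratio is at most $q^{-l}$.
- For a block with $j$ common 2-edges, $0<j<l$, it is at most $(\tau l/n)^{l-j}q^{-l}\le(2L)^{2L}q^{-j}$. There are at most $2r$ such blocks.

Hence $\Pr(T'\text{ good}\mid T\text{ good})\le C^rq^{-b}\Pr(T'\text{ good})$ with $C=(2L)^{4L}$.

The $r$ paths can be chosen in $T$ in at most $\binom nr\binom{b-1}{r-1}$ ways. A uniformly random tour contains them with probability

$$2^r\,\frac{(n-1-r-b)!}{(n-1)!}\le2^r\Big(\frac e{n-1}\Big)^{r+b}.$$

Let $\zeta=e/((n-1)q)$, which tends to $1/\tau'<1$. The number $Z$ of good tours satisfies

$$\frac{\mathbb EZ^2}{(\mathbb EZ)^2}\le1+\frac{2q^{-n}}{(n-1)!}+\sum_{r\ge1}\frac{(6C)^r}{r!}\Big(\frac\zeta{1-\zeta}\Big)^r=O(1).$$

The claim follows from $\Pr(Z>0)\ge(\mathbb EZ)^2/\mathbb EZ^2$.

**Claim 2** $\operatorname{Var}\sqrt{v_E}=O(1/\log n)$.

*Proof of Claim 2.* Talagrand's inequality [21], in its Gaussian form [7], states that a Lipschitz function $f$ of independent standard Gaussian variables satisfies

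$$\operatorname{Var}f\le C_0\sum_j\frac{\|\partial_jf\|_2^2}{1+\log(\|\partial_jf\|_2/\|\partial_jf\|_1)}$$

with an absolute constant $C_0$. Write $E_\alpha=\|g_\alpha\|^2/2$ with $g_\alpha$ standard Gaussian in $\mathbb R^2$. Let $f=\sqrt{2v_E}=\min_T\|(g_\alpha)_{\alpha\in T}\|$. Almost surely $\sum_j(\partial_jf)^2=1$. Moreover, $\partial_jf$ vanishes unless the corresponding 2-edge lies in the optimal tour, which by symmetry has probability $O(n^{-2})$. By Cauchy–Schwarz, $\|\partial_jf\|_1=O(\|\partial_jf\|_2/n)$. This proves the claim.

By the two claims and Chebyshev's inequality, $v_E\le\tau+o(1)$ w. h. p. Since $\tau>1$ was arbitrary, the theorem follows. □

**Theorem 2.3** *Let $0<\tau<1/e$. W. h. p. every solution of (1)–(3) satisfies $c^\top y\ge\tau-o(1)$.*

**Proof.** A *walk* is a sequence of nodes in which any three consecutive nodes are distinct. A *lasso* of length $j$ is a walk $v_0,\dots,v_{j+1}$ whose first $j$ edges are distinct and whose last edge repeats one of them.

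The $j$ 2-edges of a lasso are distinct. Indeed, only the last one could be a repetition. It contains the edge $v_{j-1}v_j$, which otherwise occurs only in the preceding 2-edge, and that one has a different middle node.

There are at most $2jn^j$ lassos of length $j$. Each costs less than $\tau j/n$ with probability at most $(\tau j/n)^j/j!\le(e\tau/n)^j$. Let $X$ be the set of 2-edges in such cheap lassos. Then $\mathbb E|X|\le\sum_j2j^2(e\tau)^j=O(1)$, so $|X|\le\log n$ w. h. p.

Obtain $c'$ from $c$ by adding $\tau/n$ on $X$. Every lasso has mean $c'$-cost at least $\tau/n$. The 2-edges of an infinite walk split into consecutive lassos, so the same bound holds for every periodic walk.

Consider the digraph on ordered pairs with arcs $(i,j)\to(j,k)$, and give each arc the flow $y_{ijk}$. By (1)–(3) this is a nonnegative circulation of total value $2n$. Decomposing it into cycles gives $c'^\top y\ge\tau$. Since $y\le1$, we obtain $c^\top y\ge\tau-\tau|X|/n$. □

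## 3 Relaxations of subexponential size

This section proves the main result.

**Theorem 3.1** *For every $\varepsilon>0$ there are $\gamma>0$ and $n_0$ such that, for $n\ge n_0$, every semidefinite relaxation $Q$ of size at most $e^{\gamma n}$ satisfies*

$$\Pr\big(v(Q)\le1/e+\varepsilon\big)\ge1-\varepsilon .$$

A random instance contains many paths of logarithmic length whose mean cost is close to $1/(en)$. By Theorem 2.2 they cannot be assembled into a tour at that price. We construct a *signed* combination of tours that uses essentially only these paths and some inexpensive links. We then show that a small relaxation contains the resulting point, after a negligible correction.

### 3.1 A sampling inequality for matrix valued functions

Let $\Omega=\Omega_1\times\dots\times\Omega_m$ be a product of finite sets with uniform measure $\mu$. Let $g$ be a scalar, vector or matrix valued function on $\Omega$, and let $J\subseteq\{1,\dots,m\}$. Write $g_J$ for the average of $g$ over the coordinates outside $J$. The Hoeffding decomposition is $g=\sum_Jg^{=J}$ with

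$$g^{=J}=\sum_{I\subseteq J}(-1)^{|J\setminus I|}g_I.$$

Put $g^{\le d}=\sum_{|J|\le d}g^{=J}$. This is the orthogonal projection in $L^2(\mu)$ onto the functions of *degree* at most $d$, that is, onto sums of functions of at most $d$ coordinates.

For each $i$ draw a *pool* $h_{i,1},\dots,h_{i,K}$ of uniform elements of $\Omega_i$, all draws being independent. Let $w_i$ be the density of the empirical measure of pool $i$ with respect to the uniform measure. The average of $g$ over the product of the pools is

$$\langle g\rangle=\mathbb E_\mu\Big[g\prod_iw_i\Big].$$

For scalar $g$ the random variables $\langle g^{=J}\rangle$ are orthogonal, and

$$\mathbb E\langle g^{=J}\rangle^2=K^{-|J|}\|g^{=J}\|_2^2\le K^{-|J|}\|g_J\|_2^2.\tag{4}$$

Indeed, on expanding the product of two such averages, each term containing a sample only once has mean zero.

For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_p$ the Schatten norm, and $A_+$ is the positive part of a symmetric matrix $A$. By Weyl's monotonicity theorem, $A\preceq B$ implies $\|A_+\|_p\le\|B\|_p$. For $p\ge2$, Ball, Carlen and Lieb [2] proved

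$$\tfrac12\big(\|A+B\|_p^2+\|A-B\|_p^2\big)\le\|A\|_p^2+(p-1)\|B\|_p^2.$$

Induction gives $\mathbb E\|\sum_s\pm A_s\|_p^2\le p\sum_s\|A_s\|_p^2$ for independent random signs. By symmetrization, independent copies $X_1,\dots,X_K$ of a random matrix $X$ with $\|X\|_p\le\beta$ therefore satisfy

$$\mathbb E\Big\|\frac1K\sum_sX_s-\mathbb EX\Big\|_p\le2\beta\sqrt{p/K}.\tag{5}$$

The first lemma removes large negative values from a function that is only bounded from above.

**Lemma 3.2** *Let $\lambda\ge1$ and $B\succ0$. Let $Z$ be a function from $\Omega_1$ to the symmetric matrices such that every vector valued function $f$, with mean $\bar f$, satisfies*

$$\mathbb E\,f^\top Zf\le\bar f^\top B\bar f+\lambda\,\mathbb E\,(f-\bar f)^\top B(f-\bar f).\tag{6}$$

*Then there is a function $Z'\succeq Z$ with $\mathbb EZ'\preceq B$ and $-\lambda B\preceq Z'\preceq\lambda B$.*

**Proof.** By a congruence we may assume $B=I$. The right hand side of (6) is at most $\lambda\mathbb E\|f\|^2$. Functions supported on one point show that $Z(h)\preceq\lambda I$ for all $h$.

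Obtain $Z'(h)$ from $Z(h)$ by raising all eigenvalues below $-\lambda$ to $-\lambda$. Given a vector $v$, let $f(h)$ be its projection onto the eigenspaces of $Z(h)$ with eigenvalue at least $-\lambda$. Then

$$v^\top Z'v=f^\top Zf-\lambda\|f-v\|^2.$$

We have $\|\bar f\|\le\|v\|$ and $\mathbb E\|f-\bar f\|^2\le\mathbb E\|f-v\|^2$. Thus (6) gives $\mathbb E\,v^\top Z'v\le\|v\|^2$. □

**Lemma 3.3** *Let $W\succeq0$ act on $\mathbb R^N\otimes\mathcal H$, where $\mathcal H$ has finite dimension, and let $p\ge1$. There is an operator $B$ on $\mathcal H$ with $W\preceq I\otimes B$ and $\|B\|_p=N^{1/p}\|W\|_p$.*

**Proof.** Let $\operatorname{tr}_1$ be the partial trace over $\mathbb R^N$. For $u=(u_1,\dots,u_N)$ and $v=(v_1,\dots,v_N)$ in $\mathcal H^N$,

$$(u^\top v)^2\le N\sum_{i,j}(u_i^\top v_j)^2.$$

This says $vv^\top\preceq N\,I\otimes\operatorname{tr}_1(vv^\top)$. By linearity, $W^p\preceq N\,I\otimes\operatorname{tr}_1(W^p)$. Since $t\mapsto t^{1/p}$ is operator monotone, $B=(N\operatorname{tr}_1W^p)^{1/p}$ is as required. □

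For $\lambda\ge1$ define the operator $Df=\sum_J\lambda^{|J|}f^{=J}$. It is the tensor product of the one coordinate operators $D_if=\bar f+\lambda(f-\bar f)$. For a function $Y$ from $\Omega$ to the symmetric $R\times R$ matrices, $M_Y$ denotes multiplication by $Y$ on $L^2(\mu;\mathbb R^R)$.

**Theorem 3.4** *Let $p\ge2$, $|\Omega_i|\le2^p$ for all $i$, and $K\ge4\lambda^2p$. If $M_Y\preceq\delta D$ with $\delta>0$, then*

$$\mathbb E\|\langle Y\rangle_+\|\le\delta\,8^mR^{1/p}.$$

**Proof.** For a function $Y$ of some of the coordinates put

$$N(Y)=\|(D^{-1/2}M_YD^{-1/2})_+\|_p,$$

where the operators act on functions of these coordinates. Initially the space has dimension at most $R\,2^{pm}$, so $N(Y)\le\delta2^mR^{1/p}$. When all coordinates have been averaged over their pools, $N$ is at least $\|\langle Y\rangle_+\|$. It therefore suffices to show that averaging one coordinate, say the first, multiplies $N$ by at most $4$ in expectation.

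Let $\mathcal H$ be the space of $\mathbb R^R$-valued functions of the other coordinates, and let $D'$ be the corresponding operator on $\mathcal H$. Put

$$Z(h)=D'^{-1/2}M_{Y(h,\cdot)}D'^{-1/2},\qquad W=(D^{-1/2}M_YD^{-1/2})_++sI,$$

with $s>0$. Lemma 3.3 gives $B\succ0$ with $W\preceq I\otimes B$ and $\|B\|_p\le2\|W\|_p$. Then

$$M_Z\preceq(D_1\otimes I)^{1/2}\,W\,(D_1\otimes I)^{1/2}\preceq D_1\otimes B,$$

which is (6). Take $Z'$ from Lemma 3.2. By Hölder's inequality, $\|Z'(h)\|_p\le\lambda\|B\|_p$.

The new value of $N$ is the $p$-norm of the positive part of

$$\frac1K\sum_jZ(h_{1,j})\preceq B+\Big(\frac1K\sum_jZ'(h_{1,j})-\mathbb EZ'\Big).$$

By (5) its expectation is at most $(1+2\lambda\sqrt{p/K})\|B\|_p\le4\|W\|_p$. Let $s\to0$. □

Consequently, truncation followed by sampling almost preserves positive semidefiniteness.

**Corollary 3.5** *Let $p,K,\lambda$ be as in Theorem 3.4. Let $g$ be a function from $\Omega$ to the positive semidefinite $R\times R$ matrices with $g_J\preceq\beta I$ for all $|J|\le d$, where $\beta>0$. Then*

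$$\mathbb E\big\|\big(-\langle g^{\le d}\rangle\big)_+\big\|\le2\cdot24^m\beta\lambda^{-d/4}R^{1/p}.$$

**Proof.** Put $Y=-g^{\le d}$. Pointwise $\|Y\|\le b:=3^m\beta$. Write $f=f_0+f_1$ with $f_0=f^{\le d/2}$. Products of two entries of $f_0$ have degree at most $d$, so

$$\mathbb E_\mu f_0^\top Yf_0=-\mathbb E_\mu f_0^\top gf_0\le0.$$

With $\delta=2b\lambda^{-d/4}$ we get

$$\begin{aligned}\mathbb E_\mu f^\top Yf&\le2b\|f_0\|_2\|f_1\|_2+b\|f_1\|_2^2\\&\le\delta\|f_0\|_2^2+(b^2/\delta+b)\|f_1\|_2^2\\&\le\delta\big(\|f_0\|_2^2+\lambda^{d/2}\|f_1\|_2^2\big).\end{aligned}$$

Hence $M_Y\preceq\delta D$, and Theorem 3.4 applies. □

### 3.2 Independent cheap paths

A *$k$-path* is a sequence of $k$ distinct nodes. Its cost is the sum over its $k-2$ 2-edges. The pools will consist of cheap paths, and Theorem 3.4 needs them to be exactly independent and uniform. To achieve this we let the search for paths revisit a 2-edge at a surcharge.

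**Lemma 3.6** *Let $\tau>1/e$, $\log n\le k\le\log^2n$ and $M\le n^2/(k\sqrt{\log n})$. The costs $E$ can be coupled with $M$ independent uniformly random $k$-paths so that w. h. p. each of these paths has $E$-cost at most $\tau k/n$.*

**Proof.** Fix $\tau_0\in(1/e,\tau)$ and $L$ with $(\tau_0L)^L/L!>1$. Put $u=\tau_0L/n$.

Represent $E_\alpha$ as the first point of a Poisson process of rate one on $[0,\infty)$. The $r$-th *query* of $\alpha$ returns the points in $[(r-1)u,ru)$, shifted to $[0,u)$. Thus every query returns a fresh independent Poisson process. The shifted points are called *nominal costs*. A nominal cost $t$ returned by the $r$-th query implies

$$E_\alpha\le t+(r-1)u.\tag{7}$$

We grow a forest whose vertices, called *particles*, carry paths. To *expand* a particle $(v_1,\dots,v_j)$, query $v_{j-1}v_jv$ for every node $v$ outside the path. Each returned point gives a child $(v_1,\dots,v_j,v)$ with that nominal cost. Keep the $\Delta$ cheapest children, where $\Delta$ is a constant chosen below. Before this selection, the nominal costs form a Poisson process of rate $n-j$ on $[0,u)$. Given these costs, the new nodes are independent and uniform outside the path.

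An *heir* of a particle is a descendant $L$ generations later whose last $L$ nominal costs sum to at most $u$. With rate $(1-\eta)n$ and $\Delta=\infty$, the mean number of heirs would be $(1-\eta)^L(\tau_0L)^L/L!$. Choose $\eta>0$ and a finite $\Delta$ for which the mean still exceeds one. For paths of length at most $\eta n$, the actual number of heirs then dominates a fixed random variable of mean greater than one.

A *trial* starts with $B=\lceil(\log\log n)^2\rceil$ independent uniform ordered pairs and has $\lceil k/L\rceil$ rounds. Each round expands the current particles for $L$ generations and retains $B$ of their heirs, chosen by nominal costs alone. The trial fails if there are fewer than $B$ heirs. By Chernoff's bound this happens in some round with probability at most $ke^{-\Omega(B)}=o(1)$. A trial expands at most $N=O(kB)$ particles.

Run $2M$ trials. W. h. p. at least $M$ succeed. From each of the first $M$ successful trials output the first $k$ nodes of its first final particle. If outputs are missing, add independent uniform paths.

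No decision depends on node labels. Given the unlabelled forest and its nominal costs, the labels are thus generated from the roots downwards, each uniformly outside the path of its parent. In particular, the outputs are independent and uniform.

For an output $h$, let $S(h)$ count the queries of its 2-edges other than those that created $h$.

**Claim** For each fixed $\zeta>0$, w. h. p. $S(h)\le\zeta k$ for all outputs $h$.

*Proof of the claim.* Each counted query comes from an expanded particle, not an initial segment of $h$, whose last two nodes form an edge of $h$. Each such particle contributes at most one query.

Condition on the unlabelled forest and on the labels of $h$. When revealed from the roots downwards, every other label takes any given value with conditional probability at most $2/n$. A given trial therefore contains six contributing particles with probability at most $(2kN/n)^6=n^{-6+o(1)}$. There are at most $n^4$ pairs of an output and a trial. So w. h. p. every trial contributes at most five to every $S(h)$.

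The trials other than that of $h$ contribute independently, each with probability at most $8kN/n^2$. The expected number that contribute is at most $16N/\sqrt{\log n}=o(k)$. As $k\ge\log n$, Chernoff's bound shows that more than $\zeta k/10$ contribute with probability $n^{-\omega(1)}$. A union bound proves the claim.

By (7), the $E$-cost of $h$ is at most $(\lceil k/L\rceil+S(h))u$. For sufficiently small $\zeta$ and large $n$ this is at most $\tau k/n$. □

### 3.3 Linking paths to tours

Fix constants $0<\rho\le1/100$ and $a\ge4$, and put

$$\ell=\lceil\log n\rceil,\qquad m=\Big\lfloor\frac n{a\log n}\Big\rfloor,\qquad d=\Big\lfloor\frac n{100a^2\log n}\Big\rfloor,\qquad K=\Big\lfloor\frac n{\sqrt{\log n}}\Big\rfloor.$$

Note that $m,d=o(n)$ and $m/K\to0$, whereas $d\log n\sim n/(100a^2)$.

We now regard a tour $T$ as a bijection from the cyclically ordered positions $\mathbb Z_n$ to $V$. Split the positions into $2m$ intervals that are alternately *links* of length $\ell$ and *bodies* of almost equal length. A *link 2-edge* of $T$ is one whose middle node is at a link position.

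Let $H_i(T)$ be the path formed by the nodes in the $i$-th body together with one further position on each side. It has $k_i$ nodes, and $k=\max_ik_i$ satisfies $\log n\le k\le a\log n$ for large $n$. In particular $mk\le n$. The paths $H_i(T)$ are node disjoint. Their 2-edges and the $m\ell$ link 2-edges partition the 2-edges of $T$. Let $\Omega_i$ be the set of all $k_i$-paths.

Declare each 2-edge *light* independently with probability $\pi=6/(\rho n)$. Define

$$\tilde\sigma(T)=\frac{\pi^{-m\ell}}{n!}\,\mathbf 1[\text{all link 2-edges of }T\text{ are light}].$$

For a measure $\sigma$ on tours, $\sigma(F)$ denotes the integral of $F$. Further, $\sigma_J$ denotes the density of the image of $\sigma$ under $T\mapsto H_J(T):=(H_i(T))_{i\in J}$ with respect to the uniform measure. Clearly $\mathbb E\tilde\sigma(1)=1$.

**Lemma 3.7** *For large $n$ and $|J|=q\le d+1$,*

$$\mathbb E\|\tilde\sigma_J\|_2^2\le\exp\big(80\rho+q+q^2k^2/n\big).$$

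**Proof.** Call the positions of the paths $H_i$, $i\in J$, *pinned*. Their number is $t\le qk\le n/2$. Fix $T$, and let $T'$ be uniform among the tours that agree with $T$ at the pinned positions. Let $o(T,T')$ be the number of common link 2-edges. Expanding the square gives

$$\mathbb E\|\tilde\sigma_J\|_2^2=\frac{\prod_{i\in J}|\Omega_i|}{n(n-1)\cdots(n-t+1)}\ \mathbb E_{T'}\pi^{-o(T,T')}.$$

The fraction is at most $\exp(t^2/n)$. It remains to bound the last expectation by $e^{80\rho+q}$.

The *span* of an interval of $b\ge1$ positions in a link is the interval extended by one position on each side. A *match* of length $b$ consists of two such intervals and an orientation. It *holds* if $T'$ on the first span reads the same as $T$ on the second span in that orientation.

Every maximal run of common link 2-edges along $T'$ gives a match that holds. The first spans of different runs are disjoint. Otherwise two runs would be separated by a single position with node $v$ and neighbors $u,w$ in $T'$. Then $uvw$ is a 2-edge of $T$ with $u$ and $w$ at link positions. So $v$ is at a link position of $T$ as well, contradicting maximality.

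The probability that $T'$ has prescribed nodes at $s$ given unpinned positions is at most $(e/(n-t))^s\le(6/n)^s$. Give a match of length $b$ the weight $\pi^{-b}(6/n)^s$, where $s$ is the number of unpinned positions in its first span. Summing over all sets of matches with disjoint first spans, we obtain

$$\mathbb E_{T'}\pi^{-o(T,T')}\le\exp\Big(\sum\text{weights of the matches that can hold}\Big).$$

Within the span of a whole link, only the first two and the last two positions can be pinned. There are three cases for the first span of a match.

- It contains no pinned position. Then $s=b+2$, and there are at most $2n^2$ matches for each $b$. Their total weight is at most $72\sum_{b\ge1}\rho^b\le80\rho$.
- It contains pinned positions at one end of the link only. Then $s\ge b$. For each $b$ there are at most $4q$ first spans containing a pinned position. The pinned node and the orientation determine the second span. The total weight is at most $8q\sum_{b\ge1}\rho^b\le q/2$.
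- It contains pinned positions at both ends. Then $s\ge b-2$ and $b\ge\ell-2$. The total weight is at most $8qn^2\sum_{b\ge\ell-2}\rho^b\le q/2$ for large $n$.

Adding the three bounds proves the lemma. □

Obtain $\sigma$ from $\tilde\sigma$ by deleting every tour $T$ with $\tilde\sigma_J(H_J(T))>n^{d/24}$ for some $|J|\le d+1$. Then

$$\sigma_J\le n^{d/24}\qquad\text{for all }|J|\le d+1.\tag{8}$$

Draw pools of size $K$ in the sets $\Omega_i$, independently of the light 2-edges. Define the signed measure

$$\Phi(T)=\sigma(T)\sum_{|J|\le d}\ \prod_{i\in J}\big(w_i(H_i(T))-1\big).\tag{9}$$

For a function $F$ on tours, let $g_F$ be the density on $\Omega$ of the image of $F\sigma$. The Hoeffding components of $\prod_iw_i$ are the products $\prod_{i\in J}(w_i-1)$. Therefore

$$\Phi(F)=\langle g_F^{\le d}\rangle.\tag{10}$$

**Lemma 3.8** $\Pr(\Phi(1)<1/4)\le4(e^{80\rho}-1)+o(1)$.

**Proof.** By Lemma 3.7 with $J=\emptyset$ and Chebyshev's inequality, $\tilde\sigma(1)\ge1/2$ except with probability $4(e^{80\rho}-1)$.

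We have $dk^2/n\le(\log n)/100$. By Markov's inequality, the expected mass deleted from $\tilde\sigma$ is at most

$$n^{-d/24}\sum_{|J|\le d+1}\mathbb E\|\tilde\sigma_J\|_2^2\le e^{o(n)}n^{d/100-d/24}=o(1).$$

Finally, (4), (10), $\sigma\le\tilde\sigma$ and Lemma 3.7 give

$$\mathbb E\big(\Phi(1)-\sigma(1)\big)^2\le e\sum_{q=1}^d\Big(\frac{e^2m}K\cdot\frac{e^{qk^2/n}}q\Big)^q.$$

Here $e^{qk^2/n}/q\le e$. This is clear for $q\le n/k^2$, and for larger $q\le d$ it follows from $e^{qk^2/n}\le n^{1/100}\le q$. The sum is thus $O(m/K)=o(1)$. □

### 3.4 Proof of the main theorem

**Proof of Theorem 3.1.** We may assume $\varepsilon<1$. Choose constants in the following order:

- $\tau>1/e$ and $\eta\in(0,1)$ with $\tau/(1-\eta)\le1/e+\varepsilon/3$;
- $\rho\le1/100$ with $4(e^{80\rho}-1)\le\varepsilon/2$;
- $a\ge4$ with $24/(a\rho\eta)\le\varepsilon/3$;
- $\gamma=10^{-4}a^{-2}$.

Write $E_\alpha=\min(E'_\alpha,E''_\alpha)$ with independent exponential variables of rates $\eta$ and $1-\eta$. Call $\alpha$ light if $E'_\alpha\le\theta$, where $1-e^{-\eta\theta}=\pi$. For large $n$ we have $\theta\le2\pi/\eta$, so $m\ell\theta\le\varepsilon/3$.

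Apply Lemma 3.6 to $(1-\eta)E''$ with $M=mK$. Distribute the paths among $m$ pools and shorten those in pool $i$ to $k_i$ nodes. The pools have the distribution required in Section 3.3 and are independent of $E'$. W. h. p. each path in a pool has $c$-cost at most $\tau k/((1-\eta)n)$.

Let $Q$ have size at most $e^{\gamma n}$. For each tour fix $z^T$ with $(x^T,y^T,z^T)\in\mathcal L$ and $\mathcal A(x^T,y^T,z^T)\succeq0$. Let $A(T)$ be the direct sum of this matrix and the $1\times1$ blocks

$$\mathbf 1[H_i(T)=h]\quad(1\le i\le m,\ h\in\Omega_i),\qquad\mathbf 1[\alpha\text{ is a link 2-edge of }T]\quad(\text{all }\alpha).$$

Its order $R$ is at most $e^{\gamma n}+mn^k+n^3\le2e^{\gamma n}$. Condition on $E'$, which fixes $\sigma$. By Lemma 3.8 the case $\sigma=0$ is part of the exceptional event considered below, so assume $\sigma\neq0$.

**Claim 1** There is a probability measure $\omega$ on the support of $\sigma$ such that w. h. p. $\xi:=\Phi+e^{-\gamma n}\omega$ satisfies $\xi(A)\succeq0$.

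*Proof of Claim 1.* We first rescale, in the spirit of [5]. Restrict all $A(T)$, $T\in\operatorname{supp}\sigma$, to the orthogonal complement of their common kernel. Choose $\omega$ to maximize $\det\omega(A)$. After a congruence we may assume $\omega(A)=I$. The derivative of $\log\det((1-s)I+sA(T))$ at $s=0$ is nonpositive. Hence $\operatorname{tr}A(T)\le R$, and so $0\preceq A(T)\preceq RI$. None of this depends on the pools.

By (8), the marginals of $g_A$ on at most $d$ coordinates are bounded by $Rn^{d/24}I$. Apply Corollary 3.5 with $\lambda=n^{1/3}$ and $p=\lceil k\log_2n\rceil$. The condition $K\ge4\lambda^2p$ holds for large $n$. Using (10), we get

$$\mathbb E\|(-\Phi(A))_+\|\le2\cdot24^mR^2n^{-d/24}\le\exp\Big(2\gamma n-\frac n{2400a^2}+o(n)\Big)\le e^{-2\gamma n}.$$

By Markov's inequality, $\Phi(A)\succeq-e^{-\gamma n}I$ w. h. p. Undoing the congruence proves the claim.

**Claim 2** W. h. p. $\sum_i\xi(\{T:H_i(T)\text{ is not in pool }i\})\le e^{-\Omega(n)}$.

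*Proof of Claim 2.* The contribution of $\omega$ is at most $me^{-\gamma n}$. Suppose $h$ is not in pool $i$, so that $w_i(h)=0$. For tours with $H_i(T)=h$, the terms $J$ and $J\cup\{i\}$ in (9) cancel whenever $i\notin J$ and $|J|<d$. Let $g^h$ be the function $g_1$ with its $i$-th argument fixed to $h$. We obtain

$$\Phi(\{H_i=h\})=\frac{S_{i,h}}{|\Omega_i|},\qquad S_{i,h}:=\sum_{J\not\ni i,\ |J|=d}\langle(g^h)^{=J}\rangle.$$

The variable $S_{i,h}$ is defined for every $h$. By (4) and (8),

$$\mathbb ES_{i,h}^2\le2^mK^{-d}n^{d/12}=e^{-\Omega(n)}.$$

Thus $\sum_{i,h}|S_{i,h}|/|\Omega_i|$ has expectation $e^{-\Omega(n)}$, and Markov's inequality proves the claim.

With probability at least $1-\varepsilon/2-o(1)$, the pools are cheap, both claims apply, and $\xi(1)\ge1/4$. Consider

$$(x,y,z)=\frac1{\xi(1)}\sum_T\xi(T)\,(x^T,y^T,z^T).$$

This affine combination lies in $\mathcal L$, and $\mathcal A(x,y,z)\succeq0$ by Claim 1. Hence $(x,y)\in Q$.

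To bound its cost, split the cost of each tour into that of the paths $H_i(T)$ and that of the link 2-edges. By Claim 1, the weights that $\xi$ assigns to the events $H_i(T)=h$ are nonnegative. For each $i$ they sum to $\xi(1)$. A path outside the pools costs at most $k$. By Claim 2, the paths therefore contribute at most

$$\frac{m\tau k}{(1-\eta)n}+o(1)\le\frac1e+\frac\varepsilon3+o(1)$$

to $c^\top y$. The weights of the link 2-edges are also nonnegative. They sum to $m\ell\,\xi(1)$ and vanish except on light 2-edges. So the links contribute at most $m\ell\theta\le\varepsilon/3$.

Altogether $c^\top y\le1/e+\varepsilon$ for large $n$. All estimates are uniform in $Q$. □

## 4 Root gaps

Theorems 2.2, 2.3 and 3.1 give the limit of the root gap at once.

**Corollary 4.1** *Let $Q_n$ be semidefinite relaxations of size $e^{o(n)}$ whose points satisfy (1)–(3). Then, in probability,*

$$v(Q_n)\to\frac1e\qquad\text{and}\qquad\frac{v^*-v(Q_n)}{v(Q_n)}\to e-1.$$

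Level $t$ of the Sherali–Adams or Lasserre hierarchy over (1)–(3) has size $n^{O(t)}$. The corollary therefore applies to all levels $t=o(n/\log n)$.

**Remark 4.2** The size $e^{o(n)}$ cannot be replaced by $e^{O(n)}$. As in the dynamic program of Held and Karp [12], build a tour from node 1 and record its second node, the set of visited nodes and the last two nodes. This gives an acyclic network with $O(n^42^n)$ arcs, whose unit flows project exactly onto $P_n$.

The inequalities (10), (11), (14) and (17) of [10] are polynomial in number and may be included in $Q_n$. The remaining families separated in [10] are too large for Corollary 4.1. Besides the ordinary subtour elimination constraints, they are the *conflicting edges inequalities*

$$x_{ij}+\sum_{k\in S}y_{ikj}+\sum_{\{k,l\}\subseteq S'}y_{kil}\le1\tag{11}$$

for partitions $V\setminus\{i,j\}=S\cup S'$, and the *extended subtour elimination constraints*

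$$\sum_{i\in S,\ j,k\notin S}y_{ijk}\ge2\qquad\text{for }2\le|S|<n/2,\tag{12}$$

$$\sum_{i\in S,\ j,k\notin S}y_{ijk}+2\sum_{\{i,k\}\subseteq S}y_{itk}\ge2\qquad\text{for }S\ne\emptyset,\ t\notin S.\tag{13}$$

Given (2) and (3), inequalities (13) imply the ordinary subtour elimination constraints.

**Theorem 4.3** *Corollary 4.1 remains true if all inequalities (11), (12) and (13) are added to $Q_n$.*

**Proof.** Only the upper bound needs proof. For a list $\mathcal F$ of nonnegative functions on tours, let $Q(\mathcal F)$ consist of the points $\sum_T\xi(T)(x^T,y^T)$, where $\xi$ is a signed measure with $\xi(1)=1$ and $\xi(F)\ge0$ for all $F\in\mathcal F$. This is a linear relaxation of size $|\mathcal F|$. It satisfies every inequality whose slack on tours is a nonnegative combination of members of $\mathcal F$. We take the following functions:

- the indicators that five given nodes are consecutive in a given order;
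- the indicators $\varphi_{t,s,ijk}$ that $i,j,k$ occur consecutively, in this order, on one of the two paths of the tour from $t$ to $s$;
- the slacks of (12) for $|S|\le n^{1/4}$.

There are $e^{o(n)}$ of them. By Theorem 3.1, w. h. p. $Q_n\cap Q(\mathcal F)$ contains a point of cost at most $1/e+o(1)$.

The slack of (11) depends only on the five consecutive nodes centered at $i$. Hence (11) holds on $Q(\mathcal F)$.

For (13), fix $s\in S$. Let $\kappa_{ijk}$ be the coefficient of $y_{ijk}$, and put $\psi_{ij}=\mathbf 1[i,j\notin S]$. Along a path $t,u,\dots,s$, the differences $\psi_{ij}-\psi_{jk}$ sum to $\mathbf 1[u\notin S]$. The 2-edge $utv$ has coefficient $\mathbf 1[u\in S]+\mathbf 1[v\in S]$, and 2-edges with middle node $s$ have coefficient zero. The slack of (13) thus equals

$$\sum_{(i,j,k)}(\kappa_{ijk}-\psi_{ij}+\psi_{jk})\,\varphi_{t,s,ijk}.$$

All coefficients in this sum are nonnegative, so (13) holds on $Q(\mathcal F)$.

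It remains to enforce (12) for $|S|>n^{1/4}$. Write $E$ as the minimum of three independent exponential cost vectors of rate $1/3$. Their optimal tours $T_1,T_2,T_3$ are independent and uniformly distributed. By the proof of Theorem 2.2, each has $c$-cost at most $4$ w. h. p.

On a tour, the left hand side of (12) is twice the number of *long gaps*, meaning maximal runs of at least two nodes outside $S$. Put $r=\lceil n^{1/5}\rceil$ and $b=\binom n{|S|}$. At most $n^{2r+1}2^{|S|}$ sets of $|S|$ positions have fewer than $r$ long gaps. Indeed, such a set is determined by one of its positions, the indices and lengths of its long gaps, and one bit for each other gap.

Since $|S|<n/2$, we have $b\ge4^{|S|}/n$, and also $b\ge2^{n^{1/4}}$. A random tour therefore has fewer than $r$ long gaps with probability at most $n^{2r+2}b^{-1/2}\le b^{-2/5}$. The expected number of sets $S$ for which this occurs in all three tours is at most

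$$\sum_{n^{1/4}<j<n/2}\binom nj^{-1/5}=o(1).$$

Now form the convex combination that gives weight $1/r$ to each of $T_1,T_2,T_3$ and weight $1-3/r$ to the point found above. W. h. p. it satisfies all inequalities (12). It still satisfies the other constraints, and its cost has increased by at most $12/r=o(1)$. □

In particular, for independent uniform costs on $[0,1]$, the linear relaxations defined by the inequality classes (I) and (II) of [10] both have limiting root gap $e-1$. The theorems do not cover cuts selected from arbitrary families of exponential size after the costs are known. Nor do they address the angular and reload cost instances of [10], whose costs are dependent.

## References

[1] D. Aldous. Percolation-like scaling exponents for minimal paths and trees in the stochastic mean field model. *Proc. R. Soc. A*, 461:825–838, 2005.

[2] K. Ball, E. A. Carlen, and E. H. Lieb. Sharp uniform convexity and smoothness inequalities for trace norms. *Invent. Math.*, 115:463–482, 1994.

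[3] B. Barak, S. Hopkins, J. Kelner, P. K. Kothari, A. Moitra, and A. Potechin. A nearly tight sum-of-squares lower bound for the planted clique problem. *SIAM J. Comput.*, 48:687–735, 2019.

[4] G. Braun, S. Fiorini, and S. Pokutta. Average case polyhedral complexity of the maximum stable set problem. *Math. Program.*, 160:407–431, 2016.

[5] J. Briët, D. Dadush, and S. Pokutta. On the existence of 0/1 polytopes with high semidefinite extension complexity. *Math. Program.*, 153:179–199, 2015.

[6] J. Brown-Cohen and P. Raghavendra. Extended formulation lower bounds for refuting random CSPs. In *Proc. SODA*, 2020. arXiv:1911.02911.

[7] D. Cordero-Erausquin and M. Ledoux. Hypercontractive measures, Talagrand's inequality, and influences. In *Geometric Aspects of Functional Analysis*, Lecture Notes in Math. 2050, pages 169–189. Springer, 2012.

[8] A. Dudek and A. Frieze. Tight Hamilton cycles in random uniform hypergraphs. *Random Structures Algorithms*, 42:374–385, 2013.

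[9] S. Fiorini, S. Massar, S. Pokutta, H. R. Tiwary, and R. de Wolf. Exponential lower bounds for polytopes in combinatorial optimization. *J. ACM*, 62(2), 2015.

[10] A. Fischer and C. Helmberg. The symmetric quadratic traveling salesman problem. Preprint 2011-8, Fakultät für Mathematik, TU Chemnitz, 2011.

[11] A. Frieze. On random symmetric travelling salesman problems. *Math. Oper. Res.*, 29:878–890, 2004.

[12] M. Held and R. M. Karp. A dynamic programming approach to sequencing problems. *J. SIAM*, 10:196–210, 1962.

[13] G. Jäger and P. Molitor. Algorithms and experimental study for the traveling salesman problem of second order. *Lecture Notes in Computer Science*, 5165:211–224, 2008.

[14] P. K. Kothari and A. D. Lin. Exponential lower bounds on semidefinite programming relaxations for CSPs. arXiv:2612.02300, 2026.

[15] P. K. Kothari, R. Meka, and P. Raghavendra. Approximating rectangles by juntas and weakly-exponential lower bounds for LP relaxations of CSPs. In *Proc. STOC*, 2017.

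[16] J. R. Lee, P. Raghavendra, and D. Steurer. Lower bounds on the size of semidefinite programming relaxations. In *Proc. STOC*, 2015.

[17] C. Mathieu and D. B. Wilson. The min mean-weight cycle in a random network. *Combin. Probab. Comput.*, 22:763–782, 2013.

[18] B. Narayanan and M. Schacht. Sharp thresholds for nonlinear Hamiltonian cycles in hypergraphs. *Random Structures Algorithms*, 57:244–255, 2020.

[19] W. Pegden and A. Sevekari. Comb inequalities for typical Euclidean TSP instances. arXiv:2012.00292, 2020.

[20] T. Rothvoss. The matching polytope has exponential extension complexity. *J. ACM*, 64(6), 2017.

[21] M. Talagrand. On Russo's approximate zero-one law. *Ann. Probab.*, 22:1576–1587, 1994.

[22] J. Wästlund. The mean field traveling salesman and related problems. *Acta Math.*, 204:91–150, 2010.

[23] M. Yannakakis. Expressing combinatorial optimization problems by linear programs. *J. Comput. System Sci.*, 43:441–466, 1991.

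[24] Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence. arXiv:2612.35578, 2026.
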